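# The optimization error of alternating median regressions in bilinear models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Median bilinear models are commonly calibrated by alternating median regressions on rows and columns, although the least absolute error problem is NP-hard and the iteration can stall. We bound its optimization error for $n\times m$ tables, $n\ge m\gg\log n$, with a fixed number of strong interaction terms. The errors are independent, have median near zero, and have densities that are bounded above and, near zero, below. From any start in a fixed neighbourhood of the true table, with high probability, $O(\log m)$ sweeps bring the sum of absolute errors within $O((n/m)\log^2 n)$ of its global minimum over bounded tables. No moments are required, and for uniformly integrable errors the minimum may be taken over all tables of the model. The order $n/m$ cannot be improved uniformly over starts. It is attained by fixed points of median polish when both dimensions are odd and $n/m$ exceeds a constant, and in a multiplicative example with $m$ odd and $n\gtrsim m^2\log m$. When the medians are exactly zero and $n/m$ is bounded, one further linear program makes the error tend to zero.

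**MSC:** 62H25, 62F35, 62J02, 90C26.

**Keywords:** Least absolute errors, median polish, quantile factor models, alternating minimization, extreme values.

## 1. Introduction

Bilinear models describe a two-way table by row effects, column effects and a few multiplicative terms (Gabriel, 1978). When the table contains extreme values, it is natural to fit them by least absolute errors. Santolino (2021) compares two ways of doing so. Strategy A linearizes the model, following Koenker and Park (1996). Strategy B solves a sequence of median linear regressions. Schemes of the second kind include the median polish of Tukey (1977) and the methods of Gabriel and Odoroff (1984), Croux et al. (2003) and Ke and Kanade (2005). They are also used to fit quantile factor models (Ando and Bai, 2020; Chen, Dolado and Gonzalo, 2021).

It is not clear that these schemes compute the estimator they are meant to compute. The objective function has kinks, so a table can be optimal in its row coefficients and in its column coefficients without being optimal in both jointly. This already happens for median polish (Kemperman, 1984; Fink, 1988). Fitting a single multiplicative term is NP-hard (Gillis and Vavasis, 2018), and the alternating heuristic can miss the minimum by a polynomial factor (Song, Woodruff and Zhong, 2017). Chen et al. (2021, Section 3.1 of the preprint) list as an important open question whether such iterations find the global minimum.

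The available guarantees are of two kinds. Approximation algorithms reach a relative error $\epsilon$ in time $n^{\mathrm{poly}(r/\epsilon)}$ at rank $r$ (Ban et al., 2019), or more quickly under random noise if a larger rank is allowed (Song, Woodruff and Zhong, 2019). Statistical results compare the exact minimizer with the true table (Chen et al., 2021; Chiang et al., 2026), or show that another algorithm reaches the sampling precision (Shen et al., 2022). To our knowledge, none of them gives the order of the error that the alternating scheme itself leaves in the objective function.

The aim of this article is to find that order under the usual statistical model. The main result says that the scheme very nearly solves the global problem. In a square table, where the minimum is at least of order $n^2$, it comes within $O(\log^2n)$ of the minimum after $O(\log n)$ sweeps from a rough initial estimate. Its fitted values then differ from those of the global minimizer by $O(\log n/n)$ on average, whereas the sampling error is of order $n^{-1/2}$. We also show that the bound is sharp up to the logarithmic factor, and that one step of the kind used in Strategy A passes this barrier.

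Section 2 states the model and Section 3 describes the calibration methods. The results are in Section 4 and the conclusions in Section 5. The proofs are given in Appendices A and B.

## 2. Bilinear regression model

Fix $r\ge0$. Let $\mathcal M$ be the set of $n\times m$ tables $\Theta$ with entries

$$\theta_{ij}=a_i+b_j+c_i^{\top}d_j,\qquad c_i,d_j\in\mathbb R^r .$$

Either or both of the main effects may be omitted. The case $r=0$ is the additive model, $r=1$ is the model of Santolino (2021), and $r=1$ without $b_j$ is the Lee–Carter model. Omitting both effects gives a factor model.

We observe $y_{ij}=\theta^*_{ij}+\varepsilon_{ij}$ with $\Theta^*\in\mathcal M$. For a fixed quantile level $\tau\in(0,1)$, put

$$F(\Theta)=\sum_{i,j}\ell(y_{ij}-\theta_{ij}),\qquad \ell(e)=|e|+(2\tau-1)e .$$

For $\tau=1/2$ this is the sum of absolute errors. We write $\|X\|=(nm)^{-1}\sum|X_{ij}|$ and $\|X\|_\infty=\max|X_{ij}|$. Throughout,

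$$n\ge m\to\infty,\qquad \lambda=\frac{\log n}{m}\to0 ,$$

and "with high probability" means with probability tending to one. The assumptions involve a fixed constant $L\ge1$.

**A1.** The coefficients of $\Theta^*$ are bounded by $L$. The $c_i^*$ sum to zero if $b$ is present, and the $d_j^*$ sum to zero if $a$ is present. The eigenvalues of $\Sigma_c=n^{-1}\sum c_i^*c_i^{*\top}$ and $\Sigma_d=m^{-1}\sum d_j^*d_j^{*\top}$ are at least $1/L$.

**A2.** The errors are independent. Their densities are at most $L$ everywhere and at least $1/L$ on $[-1/L,1/L]$.

**A3.** $|P(\varepsilon_{ij}\le0)-\tau|\le\eta$ for all $i,j$.

**A4.** $B\in[\|\Theta^*\|_\infty+1,\infty]$ is fixed. If $B=\infty$, the errors are uniformly integrable.

Let $F^*$ be the minimum of $F$ over $\mathcal M_B=\{\Theta\in\mathcal M:\|\Theta\|_\infty\le B\}$, and let $\widehat\Theta$ denote any minimizer.

The errors need not be identically distributed or symmetric. A small $\eta>0$ allows, for example, a small probability of one-sided shocks, in which case $\widehat\Theta$ need not be consistent. Some condition like A4 is needed, because a multiplicative term can be spent on fitting a single enormous cell.

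## 3. Median bilinear model: calibration

### 3.1. Sequence of median linear regressions

A *row step* minimizes $F$ over all $(a_i,c_i)$ with the $(b_j,d_j)$ fixed. A *column step* minimizes $F$ over all $(b_j,d_j)$ with the $(a_i,c_i)$ fixed. Both steps are unconstrained, and ties may be broken in any way. A *sweep* is a row step followed by a column step, and $\Theta_t$ is the table after $t$ sweeps.

A sweep consists of $n+m$ quantile regressions with at most $r+1$ regressors, and takes $O(nm)$ arithmetic operations (Zemel, 1984). For $r=0$ and $\tau=1/2$ the scheme is median polish. Without main effects it is the algorithm of Chen et al. (2021). The version printed in Santolino (2021) uses three blocks and divides by the current scores before taking medians. Our results concern the row and column version just defined.

### 3.2. Linearization of the objective function

Increments $(\dot a,\dot b,\dot c,\dot d)$ of the coefficients change $\Theta$ into $\Theta+X+Z+Q$, where

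$$X_{ij}=\dot a_i+\dot c_i^{\top}d_j,\qquad Z_{ij}=\dot b_j+c_i^{\top}\dot d_j,\qquad Q_{ij}=\dot c_i^{\top}\dot d_j. \tag{1}$$

To take a *linearization step*, first normalize the coefficients. When present, $a$ consists of the row means of $\Theta$, and $b$ of the column means of what remains. The remainder is factorized with $m^{-1}\sum d_jd_j^\top$ equal to the identity. Then minimize $F(\Theta+X+Z)$ subject to two constraints:

- every scalar increment is at most $\lambda^{0.04}$ in absolute value;
- the mean absolute increment is at most $\lambda^{0.996}$, both over the rows and over the columns.

This is a linear program. The step returns $\Theta+X+Z+Q\in\mathcal M$. The exponents have not been optimized.

### 3.3. Initial values

A start that is close to $\Theta^*$ on average can be computed in polynomial time. Given a constant $B_0\ge\|\Theta^*\|_\infty$, minimize $F$ over the convex set of tables with entries bounded by $B_0$ and nuclear norm at most $B_0\sqrt{(r+2)nm}$. Then fit $\mathcal M$ to the solution by least squares. If $\eta=0$, the result satisfies $\|\Theta_0-\Theta^*\|\to0$ in probability. This is a standard construction (compare Elsener and van de Geer, 2018), and a proof is included at the end of Appendix A.

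## 4. Results

The letters $K$ and $\kappa$ denote positive constants that depend only on $r,\tau,L$. Their values may change between occurrences.

### 4.1. Accuracy of the calibration

**Theorem 1.** *There is $\eta_0=\eta_0(r,\tau,L)>0$ with the following property. Assume A1–A4 with $\eta\le\eta_0$. With high probability, simultaneously for all starts $\Theta_0\in\mathcal M$ with $\|\Theta_0-\Theta^*\|\le\eta_0$, all ways of breaking ties, all minimizers $\widehat\Theta$ and all $t\ge K\log m$,*

$$0\le F(\Theta_t)-F^*\le K\,\frac nm\log^2n,\qquad \|\Theta_t-\widehat\Theta\|\le K\,\frac{\log n}{m}.$$

*If $r=0$ and $\eta=0$, the same holds for all starts whose entries are bounded by a given constant, including the usual start of median polish.*

Thus $O(nm\log m)$ operations after initialization give a relative error of order $(\log n/m)^2$. The start may depend on the data. In particular, the two bounds hold for every fixed point of the iteration within distance $\eta_0$ of $\Theta^*$, and hence for every local minimizer there.

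The iteration can stall only because of residuals that are close to zero. The proof shows that, in every subtable, no bilinear fit has many more such residuals than chance and its number of parameters allow. As a result, $F$ behaves like a smooth and strongly convex function at all scales above $\lambda$. The passage from these two properties to geometric convergence follows the usual argument for smooth problems (see Beck, 2015).

**Theorem 2.** *In Theorem 1, let $\eta=0$, and let $\Theta^{A}$ be the result of one linearization step from $\Theta_t$, with $t\ge K\log m$. With high probability,*

$$0\le F(\Theta^A)-F^*\le\lambda^{0.01}\,\frac nm\log^2n .$$

*If $n/m$ is bounded, the right-hand side tends to zero.*

### 4.2. Stalling of the iteration

**Theorem 3.** *Let $\tau=1/2$, and let $F^*$ be the minimum over all of $\mathcal M$.*

*(a) Consider the additive model with both main effects, under A1–A3 with $\eta=0$. Let $n$ and $m$ be odd, with $n\ge Km$. With high probability there is an additive table $\widetilde\Theta$, with $\|\widetilde\Theta-\Theta^*\|=o(1)$, whose residuals have median zero in every row and column and which satisfies*

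$$F(\widetilde\Theta)-F^*\ge\kappa\, n/m .$$

*(b) Consider the model $\theta_{ij}=c_id_j$ with $\theta^*_{ij}=3/2$ and independent errors uniform on $[-1/2,1/2]$. Let $m$ be odd and $n\ge Km^2\log m$. There is a deterministic start with $\|\Theta_0-\Theta^*\|_\infty\le1/m$ such that, with high probability, $\Theta_t=\Theta_1$ for all $t\ge1$ and $F(\Theta_1)-F^*\ge\kappa\, n/m$.*

Part (a) includes tables whose dimensions are of the same order. For them, the largest final error over the starts allowed in Theorem 1 lies between a positive constant and $K\log^2n$, while a linearization step makes it vanish. Artefacts of median polish in tables of odd size have been observed empirically by Giorgi et al. (2010).

**Remark.** Parity matters in (a). Suppose that $n$ and $m$ are even and that each median is taken as the midpoint of the two central values. At a fixed point, a row or column with one zero residual must then have a second one. But the zero residuals almost surely form a forest (see Appendix B), so there are none. The residual signs therefore sum to zero in every row and column, and the fixed point is an exact minimizer.

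## 5. Conclusions

Under the usual statistical model and from a rough initial estimate, alternating median regressions come within $O((n/m)\log^2n)$ of the global minimum. They cannot be relied on to reach it, since they can stop at an error of order $n/m$. The two calibration strategies are therefore complementary. A logarithmic number of inexpensive sweeps does almost all the work, and one linearization step improves on the order at which the sweeps can stall.

Three questions are not settled here. The first is whether the factor $\log^2n$ can be removed. The second is the size of the final error from a typical start, since Theorem 3 concerns particular starts. The third is convergence from uninformative random starts when $r\ge1$.

## A. Proofs of Theorems 1 and 2

Write $f=F/(nm)$ and $f^*=F^*/(nm)$. Note that $|f(\Theta)-f(\Theta')|\le2\|\Theta-\Theta'\|$. Put

$$g_{ij}(x)=\ell(\varepsilon_{ij}-x)-\ell(\varepsilon_{ij})=2\int_0^x\big(1\{\varepsilon_{ij}\le s\}-\tau\big)\,ds .$$

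Let $h(x)=x^2/2$ for $|x|\le1$ and $h(x)=|x|-1/2$ otherwise. By A2 and A3,

$$E\,g_{ij}(x)\ge\kappa h(x)-2\eta|x|. \tag{2}$$

### A.1. Localization

**Lemma 1.** *There is a sequence $\omega_n\to0$, with $\omega_n\ge\lambda$, such that with high probability every $\Theta\in\mathcal M_B$ satisfies*

$$f(\Theta)-f(\Theta^*)\ge\kappa h(\|\Theta-\Theta^*\|)-2\eta\|\Theta-\Theta^*\|-\omega_n .$$

*For tables with $\|\Theta-\Theta^*\|_\infty\le1$, one may replace $\omega_n$ by $\lambda^{1/3}$.*

*Proof.* Let $\Delta=\Theta-\Theta^*$, and let $\bar\Delta$ be its entrywise truncation to $[-T,T]$. The sets $\{(i,j):\Delta_{ij}>s\}$ and $\{(i,j):\Delta_{ij}<s\}$ are determined by the sign pattern of a matrix of rank at most $2r+5$. By Warren (1968), $N$ quadratic polynomials in $p$ variables have at most $(KN)^p$ sign patterns. Hence there are at most $\exp(Kn\log n)$ such sets.

For each $s$, Hoeffding's maximal inequality bounds the expected maximum of $|\sum_S(1\{\varepsilon_{ij}\le s\}-P(\varepsilon_{ij}\le s))|$ over these sets $S$ by $Knm\sqrt\lambda$. Integrating over $s\in[-T,T]$ gives

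$$E\sup_{\Theta\in\mathcal M}\frac1{nm}\Big|\sum_{i,j}(g_{ij}-Eg_{ij})(\bar\Delta_{ij})\Big|\le KT\sqrt\lambda .$$

For bounded tables, take $T$ constant and so large that $\bar\Delta=\Delta$. Then use (2), Jensen's inequality and Markov's inequality.

If $B=\infty$, take $T=\lambda^{-1/4}$. The integral formula for $g_{ij}$ gives

$$g_{ij}(\Delta_{ij})\ge g_{ij}(\bar\Delta_{ij})+2\min(\tau,1-\tau)(|\Delta_{ij}|-T)_+-2(|\varepsilon_{ij}|-T)_+ .$$

The average of the last term tends to zero in mean, by uniform integrability. Since $h(\Delta_{ij})\le h(\bar\Delta_{ij})+(|\Delta_{ij}|-T)_+$, the same argument applies. ∎

**Lemma 2.** *Every $\Theta\in\mathcal M$ with $\|\Theta-\Theta^*\|\le\kappa$ has canonical coefficients with the following properties.*

*(i) The canonical scores of $\Theta^*$ are $c_i^*$ and $d_j^*$.*

*(ii) Let $\Theta$ and $\Theta+\Delta$ be two such tables, with $\|\Theta-\Theta^*\|_\infty\le1$. Their coefficients for row $i$ differ by at most $K(\|\Delta\|+m^{-1}\sum_j|\Delta_{ij}|)$. Their coefficients for column $j$ differ by at most $K(\|\Delta\|+n^{-1}\sum_i|\Delta_{ij}|)$.*

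*Moreover, the set of tables searched by a row or column step from $\Theta$ does not depend on the coefficients used to represent $\Theta$.*

*Proof.* Define $a$ and $b$ by means, as in Section 3.2. The remainder is $H=\Pi_n\Theta\Pi_m$, where $\Pi_n$ is the centring matrix if $b$ is present, $\Pi_m$ is the centring matrix if $a$ is present, and otherwise they are identities. The rank of $H$ is at most $r$.

Let $C^*,D^*$ be the true score matrices, and put $M=C^{*\top}HD^*/(nm)=C^{*\top}\Theta D^*/(nm)$. This matrix is within $K\|\Theta-\Theta^*\|$ of $\Sigma_c\Sigma_d$, so it has a bounded inverse. Hence $H$ has rank $r$, and $H=CD^\top$ with

$$C=m^{-1}HD^*\Sigma_d^{-1},\qquad D^\top=n^{-1}\Sigma_dM^{-1}C^{*\top}H .$$

Properties (i) and (ii) follow from these formulas.

In any representation, a row step may add to each row any vector in the span of the rows of $H$ and, if $a$ is present, the constant vector. This space depends only on $\Theta$. Column steps are symmetric. ∎

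From now on, errors of coefficients are measured from the canonical coefficients of $\Theta^*$.

**Lemma 3.** *With high probability the following holds for all $s\in[\eta+\sqrt\lambda,\kappa]$. If the column coefficients have mean error at most $s$, a row step returns row coefficients with maximum error at most $K\sqrt s$. The same holds with rows and columns exchanged. Consequently, a sweep from any $\Theta\in\mathcal M$ with $\|\Theta-\Theta^*\|\le s$ ends within $Ks^{1/4}$ of $\Theta^*$ in maximum norm.*

*Proof.* Let $v_j=(1,d_j^*)$, omitting the $1$ if $a$ is absent. Apply (2), A1 and Hoeffding's inequality on a net of the unit ball with mesh $1/n$. With high probability, for all $i$ and all $|\gamma|\le1$,

$$m^{-1}\sum_jg_{ij}(\gamma^\top v_j)\ge\kappa|\gamma|^2-K(\eta+\sqrt\lambda).$$

Replacing the true column coefficients by the current ones changes the mean loss of row $i$ by at most $Ks$ on this ball. That loss is therefore larger on a sphere of radius $K\sqrt s$ than at its centre. By convexity, all its minimizers lie inside the sphere. Columns are treated in the same way. The last assertion follows from Lemma 2 and two applications of the first. ∎

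**Lemma 4.** *Let $\eta\le\eta_0$, where $\eta_0$ is a sufficiently small constant. With high probability:*

*(i) every minimizer satisfies $\|\widehat\Theta-\Theta^*\|_\infty\le K(\eta+\omega_n)^{1/8}$ and is a possible outcome of a sweep from itself;*

*(ii) if $\|\Theta_0-\Theta^*\|\le\eta_0$, then $\Theta_1$ and all later tables, including those reached after a row step, are within $K\eta_0^{1/8}$ of $\Theta^*$ in maximum norm.*

*Proof.* (i) Lemma 1 gives $\|\widehat\Theta-\Theta^*\|\le K(\eta+\omega_n)^{1/2}$. By Lemma 3, every sweep from $\widehat\Theta$ ends in $\mathcal M_B$, so neither of its steps can decrease $F$. We may thus choose the row step, and then the column step, to leave $\widehat\Theta$ unchanged. Lemma 3 now gives the bound.

(ii) All iterates satisfy $f(\Theta_t)\le f(\Theta_0)\le f(\Theta^*)+2\eta_0$. By Lemma 1, those that lie in $\mathcal M_B$ satisfy $\|\Theta_t-\Theta^*\|\le K_1\sqrt{\eta_0}$, for a fixed $K_1\ge1$. This inequality holds for $t=0$. If it holds for $t$, Lemma 3 gives $\|\Theta_{t+1}-\Theta^*\|_\infty\le K\eta_0^{1/8}\le1$. Then $\Theta_{t+1}\in\mathcal M_B$, and the induction continues.

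For $t\ge1$, the canonical column coefficients of $\Theta_t$ have maximum error at most $K\eta_0^{1/8}$. The next row step gives row coefficients with maximum error at most $K\eta_0^{1/4}$. This covers the intermediate tables. ∎

### A.2. Counting small residuals

The next lemma is a relative deviation bound of the usual kind. What matters is that its error term depends only on the size of the subtable.

**Lemma 5.** *Let $\psi_-,\psi_+$ be fixed Lipschitz functions on $[-K_0,K_0]^k\times[-K_0,K_0]^k$, where $\psi_-\equiv-\infty$ is also allowed. With high probability the following holds for all sets $I$ of rows and $J$ of columns, and all $\xi_i,\zeta_j\in[-K_0,K_0]^k$.*

*Let $N$ count the cells of $I\times J$ with $\psi_-(\xi_i,\zeta_j)\le y_{ij}\le\psi_+(\xi_i,\zeta_j)$. Let $\mu$ be its expectation for fixed values of the parameters, and put $\nu=(|I|+|J|)\log n$. Then*

$$|N-\mu|\le K(\sqrt{\mu\nu}+\nu),$$

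*where $K$ may also depend on $k,K_0,\psi_\pm$. In particular, $\mu/2-K\nu\le N\le2\mu+K\nu$.*

*Proof.* Round the parameters to a grid of mesh $n^{-2}$. Each interval then lies between the rounded interval shrunk by $Kn^{-2}$ and the rounded interval enlarged by $Kn^{-2}$. By A2, these changes alter $\mu$ by at most $K$.

For a given value of $|I|+|J|$, there are at most $e^{K\nu}$ choices of $I$, $J$ and the grid parameters attached to them. Bernstein's inequality gives the stated deviation for each choice with failure probability $2e^{-K'\nu}$, where $K'$ can be made as large as required. A union bound completes the proof. ∎

**Lemma 6.** *With high probability the following holds for all $\rho\in(0,\kappa]$ with $\rho\ge\eta$, and all $\delta\ge0$. Let $\Theta\in\mathcal M$ have coefficients bounded by $K$, with $\|\Theta-\Theta^*\|_\infty\le\rho$. Consider increments bounded by $K\rho$, whose mean absolute values over the rows and over the columns are at most $K\delta$. With $X,Z,Q$ as in (1), put*

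$$\varphi(s_1,s_2,s_3)=f(\Theta+s_1X+s_2Z+s_3Q).$$

*Then, for $s,u,u'\in[0,1]$,*

$$|\varphi(s,s,0)-\varphi(s,0,0)-\varphi(0,s,0)+\varphi(0,0,0)|\le K(s^2\delta^2+\lambda s\delta), \tag{3}$$

$$|\varphi(s,s,u)-\varphi(s,s,u')|\le K|u-u'|\sqrt\rho\,(\delta^2+\lambda\delta). \tag{4}$$

*If moreover $\delta=\|X+Z+Q\|$, then*

$$\varphi(0,0,0)+\varphi(1,1,1)-2\varphi(\tfrac12,\tfrac12,\tfrac12)\ge\kappa\delta^2-K\lambda\delta. \tag{5}$$

*For (3), the conditions involving $\rho$ may be replaced by any fixed bound on the coefficients and increments.*

*Proof.* All the intervals below have endpoints of the form allowed in Lemma 5.

*Inequality (3).* Put $p_i=s\max_j|X_{ij}|$ and $q_j=s\max_i|Z_{ij}|$. Then $\sum p_i\le Ksn\delta$ and $\sum q_j\le Ksm\delta$. The linear part of $\ell$ cancels in (3). For real $e,x,z$,

$$\big||e-x-z|-|e-x|-|e-z|+|e|\big|\le2\min(|x|,|z|)\,1\{|e|\le|x|+|z|\}.$$

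Let $I_v=\{i:p_i>v\}$ and $J_v=\{j:q_j>v\}$. By Lemma 5 and A2,

$$\begin{aligned}
\sum_{i,j}\min(p_i,q_j)\,1\{|y_{ij}-\theta_{ij}|\le p_i+q_j\}
&=\int_0^\infty\#\{(i,j)\in I_v\times J_v:|y_{ij}-\theta_{ij}|\le p_i+q_j\}\,dv\\
&\le K\int_0^\infty\Big[\sum_{I_v\times J_v}(p_i+q_j)+(|I_v|+|J_v|)\log n\Big]dv\\
&\le K\Big[\sum_{i,j}p_iq_j+\Big(\sum_ip_i+\sum_jq_j\Big)\log n\Big].
\end{aligned}$$

The last line uses $\min(p,q)(p+q)\le2pq$. Dividing by $nm$ gives (3).

*Inequality (4).* Let $T=\Theta+sX+sZ+uQ$ and $W_{ij}=2(1\{y_{ij}\le T_{ij}\}-\tau)$. For almost every $u$, the derivative of $\varphi(s,s,u)$ in $u$ is $(nm)^{-1}\sum W_{ij}Q_{ij}$. Since $\|T-\Theta^*\|_\infty\le K\rho$ and $\eta\le\rho$, Lemma 5 gives, for every subtable,

$$\Big|\sum_{I\times J}W_{ij}\Big|\le K\big(\rho|I||J|+\sqrt{|I||J|\nu}+\nu\big)\le K\big(\sqrt\rho\,|I||J|+\nu/\sqrt\rho\big).$$

Let $x$ and $z$ be vectors with entries in $[0,K\rho]$. Apply this bound to $I=\{i:x_i>v\}$ and $J=\{j:z_j>v'\}$, and integrate over $v,v'\in[0,K\rho]$. We obtain

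$$\Big|\sum_{i,j}W_{ij}x_iz_j\Big|\le K\sqrt\rho\,\Big[\sum_ix_i\sum_jz_j+\Big(\sum_ix_i+\sum_jz_j\Big)\log n\Big].$$

Splitting the score increments into positive and negative parts writes $Q$ as a signed sum of $4r$ such products. Hence the derivative is at most $K\sqrt\rho(\delta^2+\lambda\delta)$ in absolute value, which proves (4).

*Inequality (5).* Let $\Delta=X+Z+Q$ and $\bar\Theta=\Theta+\Delta/2$. The left-hand side of (5) equals

$$\frac1{nm}\sum_{i,j}\big(|\Delta_{ij}|-2|y_{ij}-\bar\theta_{ij}|\big)_+ .$$

A cell contributes at least $\delta/2$ to the sum if $|y_{ij}-\bar\theta_{ij}|\le(|\Delta_{ij}|-\delta/2)/2$. These intervals lie within $1/L$ of $\theta_{ij}^*$, and their lengths add up to at least $nm\delta/2$. By A2 and Lemma 5, there are at least $nm\delta/(4L)-Kn\log n$ such cells. This proves (5). ∎

### A.3. Proof of Theorem 1

Work on the events of the preceding lemmas, and let $\rho=K\eta_0^{1/8}$ bound the distances in Lemma 4. Let $\Theta$ be $\Theta_1$ or any later table, including those reached after a row step. Put

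$$g=f(\Theta)-f^*\ge0,\qquad\delta=\|\widehat\Theta-\Theta\|.$$

Take as increments the differences between the canonical coefficients of $\widehat\Theta$ and $\Theta$. By Lemma 2 they satisfy the conditions of Lemma 6, and $\varphi(1,1,1)=f^*$.

*Growth.* The table $\Theta+X/2+Z/2+Q/4$ lies in $\mathcal M_B$, so $f^*\le\varphi(\frac12,\frac12,\frac14)$. By (4) and (5),

$$g=\varphi(0,0,0)+\varphi(1,1,1)-2f^*\ge\kappa\delta^2-K\lambda\delta-K\sqrt\rho\,(\delta^2+\lambda\delta).$$

For small $\rho$, it follows that

$$\delta^2\le K(g+\lambda^2). \tag{6}$$

*Descent.* The function $f$ is convex on the space of all tables, so $\varphi(s,s,s)\le f(\Theta)-sg$. Use (4) to pass to $\varphi(s,s,0)$, and then apply (3). With $\lambda s\delta\le s^2\delta^2+\lambda^2$, this gives

$$\varphi(s,0,0)+\varphi(0,s,0)\le2f(\Theta)-sg+Ks(s+\sqrt\rho)\delta^2+K\lambda^2 .$$

The constants here and in (6) do not depend on $\rho$. Fix $s$ small, and then $\eta_0$ so small that $\sqrt\rho\le s$. By (6),

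$$\varphi(s,0,0)+\varphi(0,s,0)\le2f(\Theta)-sg/2+K\lambda^2. \tag{7}$$

If $\Theta$ was produced by a column step, then $\varphi(0,s,0)\ge f(\Theta)$, and the next row step attains at most $\varphi(s,0,0)$. If it was produced by a row step, the roles are exchanged. In both cases, (7) shows that the next gap $g'$ satisfies

$$g'\le(1-s/2)g+K\lambda^2 .$$

The first gap is at most $4\rho$. After $K\log m$ sweeps we therefore have $g\le K\lambda^2$, and (6) gives $\delta\le K\lambda$. Since $nm\lambda^2=(n/m)\log^2n$, these are the stated bounds.

*Bounded starts for $r=\eta=0$.* With high probability, all sample $\tau$-quantiles of the rows and columns of the error table are uniformly $o(1)$. Each step therefore increases the maximum coefficient error by at most $o(1)$. During any fixed number of sweeps, the tables are thus bounded by a constant that does not depend on that number.

Now $Q=0$, so convexity and (3) give $g'\le g-sg+K(s^2+\lambda)$ for every $s\in[0,1]$. Here $K$ may depend on the bound for the start. Taking $s$ small, the gap falls below any prescribed positive constant after a bounded number of sweeps. Lemma 1, applied with a suitable finite $B$, then gives $\|\Theta_t-\Theta^*\|\le\eta_0$, and the first part applies. ∎

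### A.4. Proof of Theorem 2

By Theorem 1, $f(\Theta_{t-1})\le f(\Theta^*)+K\lambda^2$. The last assertion of Lemma 1 shows that $\Theta_{t-1}$ and $\widehat\Theta$ are within $K\lambda^{1/6}$ of $\Theta^*$ in mean. By Lemmas 3 and 4(i), $\Theta_t$ and $\widehat\Theta$ are then within $K\lambda^{1/24}$ of $\Theta^*$ in maximum norm. By Lemma 2 and Theorem 1, their canonical coefficients differ by at most $K\lambda^{1/24}$ in maximum and $K\lambda$ in mean.

The normalization of Section 3.2 replaces the canonical score matrices $(C,D)$ of $\Theta_t$ by $(CG,DG^{-\top})$. Both $G$ and $G^{-1}$ are bounded, because $D^\top D/m$ is close to $\Sigma_d$. Apply the same transformation to the scores of $\widehat\Theta$. The increments that lead from $\Theta_t$ to $\widehat\Theta$ are then feasible for the linear program when $m$ is large.

Apply (4) with $\rho=\lambda^{0.04}$ and $\delta=\lambda^{0.996}$. For all feasible increments,

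$$|f(\Theta_t+X+Z+Q)-f(\Theta_t+X+Z)|\le K\lambda^{2.012}.$$

Use this once for the solution of the linear program and once for the increments leading to $\widehat\Theta$. It gives $f(\Theta^A)\le f^*+2K\lambda^{2.012}\le f^*+\lambda^{2.01}$. Finally, $\Theta^A\in\mathcal M_B$, so $f(\Theta^A)\ge f^*$. ∎

### A.5. The initial value of Section 3.3

The convex set contains $\Theta^*$. A matrix of independent random signs has expected spectral norm $O(\sqrt n)$. By symmetrization and contraction (Ledoux and Talagrand, 1991), the expected maximal deviation of $f(\Theta)-f(\Theta^*)$ from its mean over this set is therefore $O(m^{-1/2})$. By (2) with $\eta=0$, the minimizer has mean squared error $O_P(m^{-1/2})$. Since $\Theta^*\in\mathcal M$, least squares projection on $\mathcal M$ at most doubles the Frobenius distance to $\Theta^*$. ∎

## B. Proof of Theorem 3

### B.1. Part (a)

*Step 1: the exact minimizer.* Lemma 4(i), with finite $B$, and the convexity of the additive problem show that, with high probability, all unconstrained minimizers are within some $\omega'_n\to0$ of $\Theta^*$ in maximum norm. Let $\widehat\Theta$ be the lexicographically smallest minimizer, and let $e_{ij}$ be its residuals.

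View cells as edges between rows and columns. Almost surely no cycle of cells has alternating sum zero. Hence the zero residuals of any additive table form a forest. For $\widehat\Theta$ this forest is a spanning tree $\mathcal T$. Otherwise, one component could be shifted slightly in both directions with $F$ affine along the shift, which contradicts the choice of $\widehat\Theta$.

For a fixed spanning tree, the observations on the tree determine an interpolating additive table. Near that table, the increments of $F$ depend only on the tree and on the signs of the other residuals. By convexity, so does the event that this table is $\widehat\Theta$. This is the observation behind the exact distribution of regression quantiles in Koenker and Bassett (1978).

Condition on $\mathcal T$, on the observations in $\mathcal T$, and on the signs $w_{ij}$ of the other residuals. These residuals are then independent, each with its original law conditioned on its sign. With high probability the conditioning variables have three properties:

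1. $\|\widehat\Theta-\Theta^*\|_\infty\le\omega_n'$. Off the tree, $|e_{ij}|$ then has conditional density between $\kappa$ and $K$ on $[0,1/(2L)]$.
2. No column contains more than $n/10$ cells of $\mathcal T$.
3. In every subtable with at least $0.3n$ rows and $m/2$ columns, each of the two signs occurs in at least a quarter of the cells.

Property 2 follows from Hoeffding's inequality, because tree cells satisfy $|\varepsilon_{ij}|\le\omega'_n$. Property 3 follows from the same inequality for the events $\pm\varepsilon_{ij}>\omega_n'$, with a union bound over $2^{n+m}$ subtables.

*Step 2: a formula for the gap.* By optimality, $w$ extends to $\mathcal T$ with values in $[-1,1]$ so that all its row and column sums vanish. For the table with entries $\widehat\theta_{ij}+x_i-z_j$, the excess over $F^*$ is therefore

$$G(x,z)=\sum_{i,j}\big[|e_{ij}-x_i+z_j|-w_{ij}(e_{ij}-x_i+z_j)\big].$$

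Every term is nonnegative. Off the tree, the term equals $2(w_{ij}(x_i-z_j)-|e_{ij}|)_+$.

Call row $i$ a *leaf* if it has exactly one tree cell, in column $j(i)$. The other $m-1$ signs of a leaf have an even sum, so $w_{i,j(i)}=0$. Its tree cell thus contributes $|x_i-z_{j(i)}|$. As $\mathcal T$ has $n+m-1$ cells, fewer than $m$ rows are not leaves, and they contain fewer than $2m$ tree cells.

*Step 3: a fixed point.* Let $n\ge10m$. By property 2, there is a set $J$ of columns to which between $0.4n$ and $0.5n$ leaves are attached. At least $0.4n$ leaves are attached to its complement. Let $u=\gamma/m$, with $\gamma$ a small constant. Put $z_j^\circ=u\,1\{j\in J\}$. Put $x_i^\circ=z^\circ_{j(i)}$ for leaves and $x_i^\circ=0$ for the other rows.

By property 1 and Chernoff's inequality, with high probability at most $K\gamma n$ cells off the tree have $|e_{ij}|\le u$. Hence

$$G(x^\circ,z^\circ)\le u(4m+K\gamma n)\le un/160,$$

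provided that $\gamma$ and $m/n$ are small enough.

Let $(x,z)$ minimize $G(x,z)+\frac12\sum_i|x_i-x_i^\circ|$, and let $\widetilde\Theta$ be the corresponding table. Each $z_j$ minimizes the absolute errors of its column. Because $m$ is odd, the sum of absolute errors of a row has slope at least one in absolute value on both sides of its median. Adding a $\frac12$-Lipschitz function does not move that minimizer. Thus all row and column medians of the residuals of $\widetilde\Theta$ vanish.

Comparison with $(x^\circ,z^\circ)$ gives

$$G(x,z)+\tfrac12\sum_i|x_i-x_i^\circ|\le un/160. \tag{8}$$

In particular, the mean of $|x_i|$ is at most $2u$. Lemma 3, applied to the column step, gives $\|\widetilde\Theta-\Theta^*\|=o(1)$.

*Step 4: the gap at this fixed point.* By (8) and Step 2, the sum of $|z_{j(i)}-z^\circ_{j(i)}|$ over the leaves is at most $un/80$. At most $n/10$ of its terms exceed $u/8$. Hence at least $0.3n$ leaves have $z_{j(i)}\ge7u/8$, and at least $0.3n$ have $z_{j(i)}\le u/8$.

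At least half of the $z_j$ lie weakly on one side of $u/2$. So there are a sign $\sigma$ and disjoint column sets $J_1,J_2$ with the following properties. The set $I_1$ of leaves attached to $J_1$ has at least $0.3n$ elements, $|J_2|\ge m/2$, and

$$\sigma(z_{j(i)}-z_j)\ge3u/8\qquad\text{for }(i,j)\in I_1\times J_2 .$$

Call $i\in I_1$ *marked* if $0<\sigma e_{ij}\le u/8$ for some $j\in J_2$. A marked row contributes to $G(x,z)$ at least

$$|x_i-z_{j(i)}|+\big(\sigma(x_i-z_j)-u/8\big)_+\ge u/4 .$$

It remains to count marked rows. Fix any triple $(\sigma,J_1,J_2)$ that meets the two size conditions. The rows are marked independently. A row with $N_i$ cells of sign $\sigma$ in $J_2$ is marked with probability at least $\kappa uN_i$, by property 1 and $uN_i\le1$. By property 3, the expected number of marked rows is at least $\kappa\gamma n$. The number is at least half its expectation, except with probability $\exp(-\kappa\gamma n/8)$.

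There are at most $2\cdot3^m$ triples. If $n/m$ exceeds a large constant, the bound holds for all of them with high probability. Therefore $G(x,z)\ge\kappa\gamma^2n/m$. ∎

### B.2. Part (b)

The observations are independent and uniform on $[1,2]$. Let $u=\gamma/m$, with $\gamma$ a small constant. Let $\sigma_j=1$ for $j\le(m-1)/2$ and $\sigma_j=0$ otherwise. Start from $c_i=3/2$ and $d_j=1+u\sigma_j$.

The row step takes a median of the ratios $y_{ij}/d_j$ with weights $d_j$. Any $(m+1)/2$ of these weights outweigh the others. The unique solution $c_i$ is therefore the ordinary median of the ratios. If $\mu_i$ is the median of row $i$, then $\mu_i-2u\le c_i\le\mu_i$. Put

$$w_{ij}=\operatorname{sgn}(y_{ij}-\mu_i),\qquad w'_{ij}=\operatorname{sgn}(y_{ij}-c_id_j).$$

*The columns do not move.* Let $N_i$ count the entries of row $i$, other than its median, that lie within $2u$ of $\mu_i$. Given $\mu_i$, the entries on each side of it are uniform, and $E(2-\mu_i)^{-1}=E(\mu_i-1)^{-1}\le3$. Thus $EN_i\le K\gamma$.

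If $w_{ij}'\ne w_{ij}$, then $|y_{ij}-\mu_i|\le2u$ and $N_i\ge1$. The probability of this last event does not depend on $j$, and it occurs for at most $2N_i$ values of $j$. Hence $P(w'_{ij}\ne w_{ij})\le K\gamma/m$. Exchangeability also gives $E(\mu_iw_{ij})=0$ and $P(w_{ij}=0)=1/m$. Consequently,

$$|E(c_iw'_{ij})|\le\frac{K\gamma}{m},\qquad E\big(c_i1\{w'_{ij}=0\}\big)\ge\frac{1-K\gamma}{2m}.$$

The rows are independent. For small $\gamma$ and $n\ge Km^2\log m$, Hoeffding's inequality shows that, with high probability,

$$\Big|\sum_ic_iw'_{ij}\Big|<\sum_ic_i1\{w'_{ij}=0\}\qquad\text{for every }j.$$

This says that $d_j$ is the unique minimizer in column $j$. The iteration never moves again.

*The gap.* Compare $\Theta_1$ with the table $\Theta'\in\mathcal M$ given by $\theta'_{ij}=\mu_i$. Since $\sum_jw_{ij}=0$,

$$F(\Theta_1)-F(\Theta')=\sum_iR_i-u\sum_ic_iS_i,$$

where

$$S_i=\sum_j\sigma_jw_{ij},\qquad R_i=\sum_j\big[|y_{ij}-c_id_j|-w_{ij}(y_{ij}-c_id_j)\big].$$

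We have $E(\mu_iS_i)=0$ and $ES_i^2\le m$. With $|c_i-\mu_i|\le2u$, this gives

$$u\sum_ic_iS_i=O_P\big(u\sqrt{nm}+u^2n\sqrt m\big)=o_P(n/m).$$

Every term of $R_i$ is nonnegative. Let $k$ be the position of the median of row $i$, and $l$ the position of the next larger entry. The ranks are independent of the order statistics. The event

$$\sigma_k=0,\qquad\sigma_l=1,\qquad y_{il}-y_{ik}\le u/4$$

therefore has probability at least $\frac14\{1-(1-u/4)^m\}\ge\gamma/32$. On this event,

$$R_i\ge|y_{ik}-c_i|+\tfrac12\big((1+u)c_i-y_{il}\big)_+\ge\tfrac12\big((1+u)y_{ik}-y_{il}\big)\ge3u/8 .$$

By independence of the rows, $\sum_iR_i\ge\kappa\gamma^2n/m$ with high probability. Since $F^*\le F(\Theta')$, the result follows. ∎
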